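# A two-thirds law for covert and secret key expansion over nearly noiseless quantum channels under collective attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much covert key can be gained by monitoring a quantum channel and stopping when it is disturbed. The transmitter has two fixed full-rank states with no nontrivial common invariant subspace. Covertness is measured in relative entropy and must hold, together with secrecy, under every collective attack. When the nominal channel is within $O(T^{-1/3})$ of the identity, the optimal net key over $T$ uses is $T^{2/3-o(1)}$, and we determine it up to a factor $1+o(1)$. This assumes a covertness level $T^{-o(1)}$ and a probability of false abort that is superpolynomially small but at least $\exp(-T^{o(1)})$. Over a noiseless nominal channel with $k\ge1$ opportunities to stop, the optimal exponent is $\frac23(1-4^{-k-1})$. The gain does not survive coherent attacks: an adversary who couples one oscillator to all the signals limits every protocol to the square-root law, whatever the nominal channel.

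## I. Introduction

Quantum key distribution does not assume that the eavesdropper learns little. It verifies this from the disturbance of the signals. Covert communication, which hides the existence of the signals, has been analyzed differently. The adversary's channel is given, and $T$ uses typically carry on the order of $\sqrt T$ bits [3–5]. Uncertainty about that channel has been modeled by bounds assumed in advance [7].

Arrazola and Scarani observed that covert key distribution with secretly agreed time slots consumes more key than it produces [6]. Tahmasbi and Bloch showed that expansion is nevertheless possible [1]. For an unknown collective attack, their protocol runs one estimation phase and then generates a key obeying the square-root law. Its covertness is guaranteed under a lower bound on the adversary's noise. They later proved that a pure idle state allows no covert key if the adversary controls the whole channel [2]. Behind a trusted noisy channel, they obtained a square-root law by granting the adversary the entire output of that channel. A remark in [1, Sec. III] suggests that an early abort may matter for remaining undetected. To our knowledge, nobody has asked what it is worth.

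Our main contribution is to show that it can change the scaling law. Suppose that Alice sends $N$ non-innocent states in $T$ slots. An attack of strength $\gamma$ gives Eve a relative entropy of about $\gamma N^2/T$, up to a logarithm. Bob notices the attack after about $\gamma^{-2}$ non-innocent states, so stronger attacks end the transmission sooner. Over a noiseless line, the worst attack is the one that barely escapes notice, $\gamma\approx N^{-1/2}$. Covertness then only requires $N^{3/2}\lesssim T$.

We proceed in three steps, under the assumptions stated in Section III.

1. We establish this law with its constant for nearly noiseless lines (Theorem 1). No assumption is made on Eve's noise, and the secret seed is negligible.
2. We find the optimal exponent for a noiseless line and a fixed number of checks (Theorem 2). A single check gives $5/8$. For a fixed small noise level, we show that the throughput per $\sqrt T$ diverges as the noise vanishes (Theorem 3).
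3. We show that one oscillator of quantum memory restores the square-root upper bound (Theorem 4). For covertness, coherent attacks therefore cannot be reduced to collective ones, even at the level of exponents.

Several ingredients come from earlier work. The exact form of our information–disturbance lemma is due to Koashi and Imoto [9]; see [10] for a tradeoff involving all inputs. Our test combines Hayashi's universal states [12] with Page's stopping rule [19], and covert change detection for classical channels is studied in [8]. Our bound on the key length adapts an argument of Tyagi and Watanabe [14]. The attack of Theorem 4 is the gentle measurement of a collective observable, as in [11]. The exponents of Theorem 2 resemble those of batched bandits [15].

## II. Notation

Logarithms are natural, $\mathbb D$ is the quantum relative entropy, and $\|\cdot\|_\diamond$ is the diamond norm. For $\pi\succ0$ with eigenvalues $p_i$ and a Hermitian $Y$ written in its eigenbasis, define

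$$\|Y\|_\pi^2\triangleq\sum_{i,j}|Y_{ij}|^2\frac{\log p_i-\log p_j}{p_i-p_j},\qquad \chi_\pi(Y)\triangleq\operatorname{tr}\big(Y\pi^{-1/2}Y\pi^{-1/2}\big),$$

where the ratio is $1/p_i$ if $p_i=p_j$. The first quantity is the Bogoliubov–Kubo–Mori metric. Both are decreasing in $\pi$ for the operator order and homogeneous of degree $-1$ in $\pi$. If $\pi$ and $\pi+Y$ are states, Taylor's formula gives

$$\mathbb D(\pi+Y\|\pi)=\int_0^1(1-a)\|Y\|^2_{\pi+aY}\,da\le\|Y\|_\pi^2\le\chi_\pi(Y).\tag{1}$$

The two inequalities use $\pi+aY\succeq(1-a)\pi$ and the fact that the logarithmic mean exceeds the geometric mean.

Let $Q_s(\sigma\|\tau)\triangleq\operatorname{tr}(\sigma^{1+s}\tau^{-s})$. For $0<s\le1$ and $0\preceq\Lambda\preceq I$, data processing [16] gives

$$(\operatorname{tr}\Lambda\sigma)^{1+s}\le Q_s(\sigma\|\tau)\,(\operatorname{tr}\Lambda\tau)^s.\tag{2}$$

The letter $c$ denotes positive constants that depend only on Alice's two states and may change from line to line.

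## III. Framework for covert and secret key expansion with abort

Alice has an innocent state $\rho_0$ and a non-innocent state $\rho_1$, called a *pulse*, on a space of dimension $d\ge2$. We assume throughout that

> $\rho_0\succ0$, $\rho_1\succ0$, and only multiples of the identity commute with both.

This holds for generic pairs, and for any two non-commuting mixed qubit states. As in [1], the mixedness is trusted: no party holds a purification of these states. We write $\Delta\triangleq\rho_1-\rho_0$, $\rho_\alpha\triangleq\rho_0+\alpha\Delta$ and $D\triangleq\mathbb D(\rho_1\|\rho_0)$.

A *collective attack* is a channel $\mathcal E$ from this space to itself, applied in every slot. Eve keeps the complementary outputs $\mathbf E$ and may measure them jointly. A superscript $E$ denotes the image of an operator under the complementary channel, restricted to the support of $\rho_0^E$. Put $\eta(\mathcal E)\triangleq\|\Delta^E\|^2_{\rho_0^E}$. Since $(1-\alpha)\rho_0\preceq\rho_\alpha\preceq(1+c\alpha)\rho_0$, equation (1) gives

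$$\frac{\alpha^2\eta(\mathcal E)}{2(1+c\alpha)}\le\mathbb D(\rho_\alpha^E\|\rho_0^E)\le\frac{\alpha^2\eta(\mathcal E)}{2(1-\alpha)}.\tag{3}$$

Data processing then implies $\eta(\mathcal E)\le\|\Delta\|_{\rho_0}^2$.

Alice and Bob share a uniform secret seed $R$ of $r$ nats and know a *nominal line* $\mathcal N$, which is the channel they expect. A protocol runs as follows.

- In slot $t\le T$, Alice sends $\rho_{X_t}$. She chooses $X_t\in\{0,1\}$ from the seed, her local randomness and the past public messages.
- Bob receives each output before the next slot. He may store outputs and process them jointly.
- Authenticated public messages, collectively denoted $W$, may be sent in both directions before, between and after the slots. Their schedule and alphabets are fixed in advance.
- The parties output $K^X$ and $K^Y$. Each is a key of $\ell$ nats or the abort symbol $\perp$.

We speak of an $(\epsilon,\delta,\mu)$-protocol if the following conditions hold.

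- *Robustness:* $\mathbb P(K^X=\perp)\le\epsilon$ when $\mathcal E=\mathcal N$.
- *Reliability and secrecy:* for every $\mathcal E$, we have $\mathbb P(K^X\ne K^Y)\le\delta$ and $\frac12\|\rho_{\rm acc}^{K^X\mathbf EW}-\rho_{\rm unif}^{K^X}\otimes\rho_{\rm acc}^{\mathbf EW}\|_1\le\delta$. Here $\rho_{\rm acc}$ is the subnormalized state on the event $K^X\neq\perp$.
- *Covertness:* for every $\mathcal E$, we have $C\triangleq\mathbb D\big(\rho^{\mathbf EW}\|(\rho_0^E)^{\otimes T}\otimes\rho^W_{\rm unif}\big)\le\mu$.

The covertness metric is that of [1]. It includes the runs that abort, so the decision to stop must itself be hidden. The secrecy criterion is the usual one for key distribution with abort.

The *net key* is $L\triangleq\ell-r$, and $L^*$ is its supremum over $(\epsilon,\delta,\mu)$-protocols. All asymptotic statements concern $T\to\infty$ with

$$T^{-o(1)}\le\mu\le1,\qquad \lambda\triangleq\log\frac1\epsilon\in\omega(\log T)\cap T^{o(1)},\qquad\epsilon\le\delta=o(1).\tag{4}$$

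For example, one may take $\mu=1/\log T$ and $\epsilon=\delta=e^{-\log^2T}$.

## IV. Covert and secret key expansion under collective attacks

For a channel $\mathcal F$ with Kraus operators $K_i$, define

$$J(\mathcal F)\triangleq\sum_i|\operatorname{tr}(K_i\Delta)|^2,\qquad\kappa\triangleq\sup_{\mathcal F\ne\mathrm{id},\ \mathcal F(\rho_0)=\rho_0}\frac{J(\mathcal F)}{\|\mathcal F(\rho_1)-\rho_1\|_{\rho_1}}.$$

The functional $J$ is linear in the Choi matrix of $\mathcal F$, and $J(\mathrm{id})=0$. The constant $\kappa$ is Eve's best ratio of information to disturbance among attacks that leave the innocent state unchanged. Lemma 3 shows that $0<\kappa<\infty$.

**Theorem 1.** *If $\|\mathcal N-\mathrm{id}\|_\diamond=O(T^{-1/3})$, then under (4),*

$$L^*=(1+o(1))\,D\left(\frac{3\,\mu T}{\kappa\sqrt{2\log(1/\epsilon)}\,\log T}\right)^{2/3}.$$

*The upper bound holds for every nominal line. Any fixed fraction of $L^*$ below one is achieved with a seed of $O(T^{1/10}\log T)$ nats. In these protocols, only Bob speaks, and he sends $O(\log T)$ bits once the transmission has begun.*

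The probability of false abort enters the leading term because it fixes the weakest attack that Bob can reject. The factor $\log T$ arises because a weak attack leaves Eve's system nearly pure. It is tied to the use of relative entropy, and we do not claim the same converse for trace distance.

We next limit the feedback. Let $L_k^*$ be the optimal net key when Bob may speak at only $k$ predetermined times between the first and last slots.

**Theorem 2.** *If $\mathcal N=\mathrm{id}$ and $k\ge1$ is fixed, then under (4),*

$$L_k^*=T^{e_k+o(1)},\qquad e_k\triangleq\tfrac23\big(1-4^{-k-1}\big).$$

Thus one estimation phase followed by one key-generation phase reaches $T^{5/8+o(1)}$ and no more.

If the line has a fixed amount of noise, Eve can hide behind it, and the gain moves into the constant.

**Theorem 3.** *There are $c,p_0>0$ such that, for fixed $0<p\le p_0$, fixed $\mathcal N$ with $\|\mathcal N-\mathrm{id}\|_\diamond\le p$, and under (4),*

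$$\frac{c}{\sqrt{p\log(1/p)}}\le\liminf\frac{L^*}{\sqrt{\mu T}}\le\limsup\frac{L^*}{\sqrt{\mu T}}\le D\sqrt{\frac2{\eta(\mathcal N)}}.$$

The last bound is read as $\infty$ if $\eta(\mathcal N)=0$. For $\mathcal N=(1-\frac p2)\,\mathrm{id}+\frac p2\mathcal F$ with $\mathcal F$ fixed and $J(\mathcal F)>0$, Lemma 4 shows that the two bounds have the same order as $p\to0$.

## V. Covert and secret key expansion under coherent attacks

Let $S$ solve $\Delta=\frac12(S\rho_0+\rho_0S)$, and let $F\triangleq\operatorname{tr}(\rho_0S^2)$ be the quantum Fisher information. Put $H\triangleq S/F$.

In a *pointer attack*, Eve holds one oscillator with quadratures $[\hat x,\hat p]=i$, prepared in a centered pure Gaussian state. In each slot she applies $\exp(-iH\otimes\hat p)$ and forwards the signal through $\mathcal N$. She causes no delay, so Alice and Bob can still abort at any time. Covertness is defined as before, relative to Eve's state when Alice sends only $\rho_0$.

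**Theorem 4.** *Under (4), and for any nominal lines, every sequence of $(\epsilon,\delta,\mu)$-protocols that is also $\mu$-covert against pointer attacks satisfies*

$$L\le(1+o(1))\,D\sqrt{\frac{2\mu T}{F}}.$$

To Alice and Bob, this attack is a random mixture of collective attacks, each of which adds a small unitary rotation to the line. No single rotation leaks anything. The evidence lies in the purification of the mixture, which is the oscillator. Theorem 4 is a converse only; we do not prove a matching achievability result for coherent attacks.

As an illustration, consider the states of [1, Sec. V],

$$\rho_0=\begin{bmatrix}0.95&0\\0&0.05\end{bmatrix},\qquad\rho_1=\begin{bmatrix}0.2&0.3\\0.3&0.8\end{bmatrix}.$$

They do not commute, so Theorems 1 and 2 apply. A phase flip has $J=2.25$, so Theorem 3 is tight in order for the phase-flip lines considered there. We find $D\approx2.14$, $F\approx12.20$ and $\|\Delta\|_{\rho_0}^2\approx12.43$. The bound of Theorem 4 therefore exceeds $D\sqrt{2\mu T}/\|\Delta\|_{\rho_0}$ by less than one percent. The latter is the covert communication throughput when both Bob and Eve are given Alice's states without further noise [4].

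## Appendix A: Proof of Theorems 1 and 3

We use Lemmas 2–5 of Appendix D, whose proofs are independent of the rest of the paper.

### 1. A protocol that monitors the line

**Proposition 1.** *There is $c_1\ge1$, depending only on $\rho_0,\rho_1$, with the following property. For each $\zeta\in(0,1/10)$ there is $p_0>0$ such that, if $\|\mathcal N-\mathrm{id}\|_\diamond\le p\le p_0$, $T^{2/5}\le N\le T^{2/3}$ is an integer and $T$ is large, then there is an $(\epsilon,\epsilon,\mu')$-protocol with $L\ge(1-4\zeta)DN$ and*

$$\mu'\le(1+c\zeta)\frac{N^2}{T}\,g\log\frac1g,\qquad g\triangleq\kappa\gamma+c_1p,\qquad\gamma\triangleq\sqrt{\frac{2\lambda}N}.$$

*Proof.* Put $q\triangleq\lfloor T/N\rfloor$ and $\alpha\triangleq1/q$. We use $N$ *frames* of $q$ slots, and Alice sends $\rho_0$ in any remaining slot.

Let $m$ be the largest integer with $(1-\zeta)^mN\ge T^{1/10}$, and let $N_j\triangleq\lfloor(1-\zeta)^{m-j}N\rfloor$. Block $0$ has $w_0\triangleq N_0$ frames, and block $j\in\{1,\dots,m\}$ has $w_j\triangleq N_j-N_{j-1}$ frames. Thus $m=O(\log T)$, $w_0=O(T^{1/10})$, and every $w_j$ is $\Omega(T^{1/10})$. We call a quantity *negligible* if it is $\exp(-\Omega(T^{1/10}))$, uniformly over the attacks considered.

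Write $\tau_x\triangleq\mathcal N(\rho_x)$ and $\sigma_x\triangleq\mathcal E(\rho_x)$. A bold subscript denotes the corresponding tensor product.

We need the universal states of [12]. For each $n$, there is a state $\omega_n\succ0$ on $n$ systems, with at most $(n+1)^d$ distinct eigenvalues, that commutes with every $\sigma^{\otimes n}$ and satisfies $\sigma^{\otimes n}\preceq(n+1)^{d^2}\omega_n$. For a binary word $\mathbf x$, let $\omega_{\mathbf x}$ be the product of one such state on the zeros of $\mathbf x$ and one on its ones. It commutes with $\sigma_{\mathbf x}$ and $\tau_{\mathbf x}$, and $\sigma_{\mathbf x}\preceq\Gamma\omega_{\mathbf x}$ with $\Gamma\triangleq(T+1)^{2d^2}$. The observables

$$Z_{\mathbf x}\triangleq\log\omega_{\mathbf x}-\log\tau_{\mathbf x}$$

for words of a given length take at most $(T+1)^{4d+1}$ values in total.

The protocol is as follows.

- Block $0$ is a *pilot*, with the pulse-position format of [1]. Each frame contains one pulse, at a uniform position read from the seed. Bob knows the word $\mathbf x$ and measures $Z_{\mathbf x}$.
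- Each block $j\ge1$ is *coded*. Its codebook has $M_jM_j'$ words with iid Bernoulli$(\alpha)$ entries, where $M_j\triangleq\lfloor e^{(1-3\zeta)Dw_j}\rfloor$ and $M_j'\triangleq\lceil e^{\zeta Dw_j}\rceil$. Bob announces all codebooks at the start, using uniform $q$-ary symbols.
- In a coded block, Alice draws a uniform pair $(K_j,K_j')$ and sends its word. Bob decodes with the square roots of the POVM elements specified in Step 2. He then measures $Z_{\widehat{\mathbf x}}$ for the decoded word $\widehat{\mathbf x}$.
- Let $Z_j$ be the outcome in block $j$. Bob raises an alarm after block $j$ if $Z_i+\dots+Z_j\ge h\triangleq\lambda+\log(2(m+1)^2)$ for some $i\le j$.
- After every block, Bob sends one bit, padded with a fresh seed bit, saying whether an alarm has occurred. After an alarm, Alice sends only $\rho_0$ and both parties output $\perp$. Without an alarm, the key is $(K_1,\dots,K_m)$.

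The seed has $O(T^{1/10}\log T)$ nats, so $L\ge(1-4\zeta)DN$. The padded bits are uniform and independent of the key, the abort decision and the rest of Eve's view. We omit them below.

Fix $s\in(0,1/2]$ small enough for Lemma 5, and such that $1-Q_{-s}(\rho_1\|\rho_0)>(1-\zeta/2)sD$. Define the *visibility* $v$ of an attack by

$$v^2\triangleq\|\sigma_1-\tau_1\|_{\rho_1}^2+(q-1)\|\sigma_0-\tau_0\|_{\rho_0}^2.$$

The attack is *near* if $v\le v_*$ and *far* otherwise. The constants $v_*$ and $p_0$ are chosen small enough, given $\zeta$ and $s$, for the finitely many requirements below.

*Step 1: the test.* Suppose that $Z_{\mathbf X}$ is measured on the undisturbed outputs of a block of $w$ frames with true word $\mathbf X$. On the nominal line, $\mathbb Ee^Z=1$. Under any attack, the commutation relations give

$$\operatorname{tr}(\sigma_{\mathbf x}e^{-sZ_{\mathbf x}})=\operatorname{tr}(\sigma_{\mathbf x}\omega_{\mathbf x}^{-s}\tau_{\mathbf x}^s)\le\Gamma\,Q_{-s}(\sigma_{\mathbf x}\|\tau_{\mathbf x}).$$

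Averaging over $\mathbf X$ and using $z\le e^{z-1}$, we obtain for both kinds of block

$$\mathbb Ee^{-sZ}\le\Gamma\exp\Big(-w\big[1-Q_{-s}(\sigma_1\|\tau_1)\big]-w(q-1)\big[1-Q_{-s}(\sigma_0\|\tau_0)\big]\Big).$$

The same bound holds with $1/2$ in place of $s$, and $Q_{-1/2}(\sigma\|\tau)\le1-\|\sigma-\tau\|_1^2/8$. Together with Lemma 5, this yields

$$\mathbb P(Z<h)\le\Gamma e^{h/2-cwv^2}\quad\text{for every attack},\tag{A1}$$

$$\mathbb Ee^{-sZ}\le\Gamma e^{-(1-\zeta)swv^2/2}\quad\text{for near attacks}.\tag{A2}$$

By (A1), a far attack passes the pilot with negligible probability. Reliability and secrecy therefore hold for far attacks.

*Step 2: decoding.* Consider $M$ codewords drawn iid from a distribution $P$, and a cq-channel $\mathbf x\mapsto\tau_{\mathbf x}$ with average output $\bar\tau$. By [13], there is a decoder whose expected error is at most $4M^s\sum_{\mathbf x}P(\mathbf x)Q_{-s}(\tau_{\mathbf x}\|\bar\tau)$. Bob uses this decoder for the nominal line.

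Let $\tau_\alpha\triangleq\mathcal N(\rho_\alpha)$. By continuity, $1-Q_{-s}(\tau_1\|\tau_\alpha)\ge(1-\zeta/2)sD$. Also, $Q_{-s}(\tau_0\|\tau_\alpha)\le1$ and $M_jM_j'\le e^{(1-\zeta)Dw_j}$. The nominal error in block $j$ is thus at most $4e^{-s\zeta Dw_j/2}$.

Now apply (2), with exponent $1$, to the joint state of the codebook, the index and Bob's outputs. We have $Q_1(\sigma_x\|\tau_x)=1+\operatorname{tr}((\sigma_x-\tau_x)^2\tau_x^{-1})$. The error $P_j$ under a near attack therefore satisfies

$$P_j^2\le4\exp\big(cw_jv^2-s\zeta Dw_j/2\big),$$

which is negligible for small $v_*$.

Define the *full run*, in which alarms are ignored. It coincides with the protocol up to the first alarm. Define also the *ideal run*, in which alarms are ignored and Bob is told Alice's indices instead of decoding them. By gentle measurement, the two runs differ in trace distance by at most $\sum_j\sqrt{2P_j}$, Eve's systems included. This is negligible for near attacks, which proves reliability. In the ideal run, the blocks are independent.

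*Step 3: stopping.* In the ideal run on the nominal line, each of the at most $(m+1)^2$ sums reaches $h$ with probability at most $e^{-h}$. The protocol thus aborts with probability at most $\epsilon/2$ plus a negligible term, which proves robustness.

For a near attack, let $\bar N$ be the expected number of frames sent before Alice stops. We claim that

$$\bar N\le(1-\zeta)^{-4}N\min\{1,\gamma^2/v^2\}+O(w_0).\tag{A3}$$

Put $n\triangleq2\lambda(1-\zeta)^{-3}v^{-2}$. If $n>N$, the claim follows from $\bar N\le N$.

Otherwise, let $j$ be the first index with $N_j\ge n$, and fix an integer $b$ with $(1-\zeta)^b\le\zeta/2$. The last $\min\{b,j+1\}$ blocks up to block $j$ contain at least $(1-\zeta)n$ frames. By (A2), their outcomes in the ideal run sum to less than $h$ with probability at most

$$\Gamma^b\exp\Big(sh-\frac{s\lambda}{1-\zeta}\Big)=o(1/T),$$

because $\lambda=\omega(\log T)$. Hence $\bar N\le N_j+1\le n/(1-\zeta)+O(w_0)$, which proves (A3).

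*Step 4: leakage of a near attack.* Put $y\triangleq\kappa\max\{v,\gamma\}+c_1p$. We have $\|\sigma_1-\rho_1\|_{\rho_1}\le v+cp$ and $\|\sigma_0-\rho_0\|_1\le cv/\sqrt q+p$.

For a suitable $c_1$, Lemmas 2 and 3 give $\|\mathcal E-\mathrm{id}\|_\diamond\le cy$ and $J(\mathcal E)\le(1+o(1))y$. Lemma 4 with $u=\max\{y,\|\mathcal E-\mathrm{id}\|_\diamond\}$ then gives, for small $v_*$ and $p_0$,

$$\tfrac12\eta(\mathcal E)\le(1+\zeta)\,y\log\frac1y,\qquad\chi_{\rho_0^E}(\Delta^E)\le\frac{\zeta D}2.\tag{A4}$$

For coded block $j$, let $\pi\triangleq(\rho_\alpha^E)^{\otimes qw_j}$. Since $\rho_\alpha^E\succeq(1-\alpha)\rho_0^E$,

$$\mathbb E\,\chi_\pi(\rho_{\mathbf X}^E)=\big(1+\alpha(1-\alpha)\chi_{\rho_\alpha^E}(\Delta^E)\big)^{qw_j}\le e^{\zeta Dw_j/2}.\tag{A5}$$

*Step 5: secrecy.* We work in the ideal run and also give $Z_j$ to Eve. Given the word $\mathbf x$, her state is $\sum_z\rho_{\mathbf x,z}\otimes|z\rangle\langle z|$, with $\rho_{\mathbf x,z}\succeq0$ and $\sum_z\rho_{\mathbf x,z}=\rho_{\mathbf x}^E$. Its value of $\chi_{\pi\otimes I}$ is at most $\chi_\pi(\rho_{\mathbf x}^E)$, because the omitted cross terms are nonnegative.

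Given $K_j$ and the codebook, Eve's state is an average of $M_j'$ iid states of this form. We use the inequality $\|Y\|_1^2\le(\operatorname{tr}\pi')\chi_{\pi'}(Y)$ [18] with $\pi'=\pi\otimes I$. By (A5), the expected trace norm of the difference between this average and its mean is at most

$$\big((T+1)^{4d+1}e^{\zeta Dw_j/2}/M_j'\big)^{1/2},$$

which is negligible.

Summing over the independent blocks shows that the key is negligibly far from uniform and independent of $(\mathbf E,W,Z_0,\dots,Z_m)$. By Step 2, the same holds in the full run. Acceptance is a function of the $Z_j$, and the protocol equals the full run on that event. Secrecy follows.

*Step 6: covertness.* Let $A_j$ indicate that Alice transmits block $j$. Let $G_j$ consist of that block's codebook, if any, and Eve's systems from that block. Let $\iota_j$ be the state of $G_j$ when Alice is idle.

Given $A_j$, the system $G_j$ is independent of $G_{<j}$. The chain rule and joint convexity give

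$$C=\sum_j\mathbb D\big(\rho^{G_{\le j}}\|\rho^{G_{<j}}\otimes\iota_j\big)\le\sum_j\mathbb P(A_j=1)\,C_j,\tag{A6}$$

where $C_j\triangleq\mathbb D(\rho^{G_j}_{A_j=1}\|\iota_j)$. Convexity always gives $C_j\le w_jD$. We need two finer bounds.

In a pilot frame, Eve's state is $(\rho_0^E)^{\otimes q}+Y$, where $qY$ is the derivative of $(\rho_a^E)^{\otimes q}$ at $a=0$. Differentiating $\mathbb D((\rho_a^E)^{\otimes q}\|(\rho_0^E)^{\otimes q})=q\,\mathbb D(\rho_a^E\|\rho_0^E)$ twice at $a=0$ gives $\|Y\|^2_{(\rho_0^E)^{\otimes q}}=\eta(\mathcal E)/q$. By (1),

$$C_j\le w_j\eta(\mathcal E)/q\quad\text{for a pilot block}.\tag{A7}$$

In a coded block, let $\rho_{\mathcal C}$ be Eve's state given the codebook $\mathcal C$. Its mean is $\pi$, so

$$C_j=qw_j\,\mathbb D(\rho_\alpha^E\|\rho_0^E)+\mathbb E\,\mathbb D(\rho_{\mathcal C}\|\pi).$$

For a near attack, (1) and (A5) bound the last term by $e^{\zeta Dw_j/2}/(M_jM_j')$. With (3), we obtain

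$$C_j\le\frac{w_j\eta(\mathcal E)}{2(q-1)}+\text{negligible}\quad\text{for a coded block}.\tag{A8}$$

A far attack therefore has $C=O(w_0/q)$. For a near attack, $g\le y\le g\max\{1,v/\gamma\}$, so

$$\min\{1,\gamma^2/v^2\}\;y\log\frac1y\le g\log\frac1g.$$

Combining this with (A3), (A4) and (A6)–(A8) gives

$$C\le(1+c\zeta)\frac Nq\,g\log\frac1g+O(w_0/q).$$

Finally, $w_0=o(\sqrt N)=o(Ng)$ and $1/q=(1+o(1))N/T$. ∎

### 2. Converse bounds

Let $V\triangleq\sum_tX_t$ be the number of pulses. Eve's marginal state in slot $t$ is $\rho^E_{\mathbb EX_t}$. Relative entropy with respect to a product state is superadditive. Convexity and (3) then give, under any collective attack,

$$C\ge T\,\mathbb D\big(\rho^E_{\mathbb EV/T}\|\rho_0^E\big)\ge\frac{\eta(\mathcal E)\,(\mathbb EV)^2}{2(T+c\,\mathbb EV)}.\tag{A9}$$

The right side increases with $\mathbb EV$. The next lemma shows that $V$ must remain large under attacks that Bob cannot reject.

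**Lemma 1.** *Consider $(\epsilon,\delta,\mu)$-protocols with $\epsilon,\delta\to0$ and $L\to\infty$. Fix $\zeta\in(0,1)$, and let $N\le(1-\zeta)L/D$ be an integer. Let $\mathcal F_T$ be channels such that $\sigma_x\triangleq\mathcal F_T(\rho_x)\to\rho_x$ and*

$$T\|\sigma_0-\rho_0\|_{\rho_0}^2+N\|\sigma_1-\rho_1\|_{\rho_1}^2\le2(1-\zeta)\lambda.$$

*Then $\mathbb P(V\le N)\to0$ under the attack $\mathcal N\circ\mathcal F_T$.*

*Proof.* Simulate the protocol from a supply of $T$ systems of type $0$ and $N$ systems of type $1$. In slot $t$, feed an unused system of type $X_t$ into $\mathcal N$, and halt if none is left. For every event contained in $\{V\le N\}$, this defines an operator $0\preceq\Lambda\preceq I$. Whenever the inputs to $\mathcal N$ are $\xi_0$ and $\xi_1$, the event has probability

$$\operatorname{tr}\big(\Lambda\,\xi_0^{\otimes T}\otimes\xi_1^{\otimes N}\big).\tag{A10}$$

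Fix a small $s>0$. We first compare the inputs $(\sigma_0,\sigma_1)$ with $(\rho_0,\rho_1)$. Robustness, (2) and Lemma 5 give

$$\mathbb P(K^X=\perp,\,V\le N)^{1+s}\le\epsilon^se^{s(1+\zeta)(1-\zeta)\lambda}=e^{-s\zeta^2\lambda}\to0.$$

Next, let $\mathbb P'$ be the law when the inputs are $(\sigma_0,\sigma_0)$. Bob could then prepare his own outputs, so the parties interact only through public messages. Under $\mathbb P'$, the key $K^Y$ is therefore independent of Alice's variables given $(R,W)$.

Put $\varphi_{R,W}(k)\triangleq\mathbb P'(K^Y=k|R,W)$, taken to be zero where undefined. Let $\theta\triangleq e^{-(1-\zeta/2)L}$ and

$$\mathcal G\triangleq\{V\le N,\ K^X=K^Y\ne\perp,\ \varphi_{R,W}(K^X)\le\theta\}.$$

Conditional independence gives $\mathbb P'(\mathcal G)\le\theta$. For small $s$ and large $T$, we have $\log Q_s(\sigma_1\|\sigma_0)\le s(1+\zeta/2)D$. By (2),

$$\mathbb P(\mathcal G)^{1+s}\le\theta^sQ_s(\sigma_1\|\sigma_0)^N\le e^{-s\zeta^2L/2}\to0.$$

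For each transcript $W$, at most $e^r/\theta=e^{\ell-\zeta L/2}$ keys $k$ satisfy $\varphi_{R,W}(k)>\theta$ for some value of the seed. By secrecy, Alice accepts with such a key with probability at most $\delta+e^{-\zeta L/2}$. Finally, $\mathbb P(K^X\ne K^Y)\le\delta$. These four events cover $\{V\le N\}$. ∎

### 3. Proof of Theorem 1

Let $N_*\triangleq\big(3\mu T/(\kappa\sqrt{2\lambda}\log T)\big)^{2/3}$. By (4), $N_*=T^{2/3-o(1)}$.

For achievability, fix $\xi\in(0,1)$ and apply Proposition 1 with $N=\lfloor(1-\xi)N_*\rfloor$. Since $p=O(T^{-1/3})=o(\gamma)$, we have $g=(1+o(1))\kappa\gamma$ and $\log(1/g)=(\frac13+o(1))\log T$. Hence

$$\mu'\le(1+c\zeta+o(1))(1-\xi)^{3/2}\mu,$$

which is at most $\mu$ for small $\zeta$. The lower bound follows because $\xi$ and $\zeta$ can be arbitrarily small.

For the converse, suppose that $L\ge(1+\xi)DN_*$ along a subsequence. Let $N\triangleq\lfloor(1-\zeta)(1+\xi)N_*\rfloor$. Fix a channel $\mathcal F\ne\mathrm{id}$ with $\mathcal F(\rho_0)=\rho_0$ whose ratio in the definition of $\kappa$ is at least $(1-\zeta)\kappa$. Put

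$$\mathcal F_T\triangleq(1-a)\,\mathrm{id}+a\mathcal F,\qquad a\triangleq\frac{(1-\zeta)\sqrt{2\lambda/N}}{\|\mathcal F(\rho_1)-\rho_1\|_{\rho_1}}=T^{-1/3+o(1)}.$$

Lemma 1 gives $\mathbb EV\ge(1-o(1))N$ under the attack $\mathcal N\circ\mathcal F_T$. Eve's system contains the environment of $\mathcal F_T$. By Lemma 4 with $u=2a$,

$$\eta(\mathcal N\circ\mathcal F_T)\ge\eta(\mathcal F_T)=\big(\tfrac23+o(1)\big)\,aJ(\mathcal F)\log T.$$

Then (A9) gives $C\ge(1-o(1))(1-\zeta)^2(N/N_*)^{3/2}\mu$. This exceeds $\mu$ for small $\zeta$, a contradiction. ∎

### 4. Proof of Theorem 3

Apply Proposition 1 with $\zeta=1/20$ and $N=\lfloor c'\sqrt{\mu T/(p\log(1/p))}\rfloor$. Here $g\to c_1p$, so $\mu'\le\mu$ for a small constant $c'$ that does not depend on $p$. This proves the lower bound.

For the upper bound, Lemma 1 with $\mathcal F_T=\mathrm{id}$ gives $\mathbb EV\ge(1-o(1))L/D$ on the nominal line whenever $L\to\infty$. It remains to apply (A9) with $\mathcal E=\mathcal N$. ∎

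## Appendix B: Proof of Theorem 2

The exponents satisfy $e_{-1}=0$ and $2e_j-1=e_{j-1}/2$ for $j\ge0$. Fix $\xi\in(0,1/10)$.

*Achievability.* Use blocks $j=0,\dots,k$, where block $j$ has $w_j\triangleq\lfloor T^{e_j-\xi}\rfloor$ frames of $q_j\triangleq\lfloor T/((k+1)w_j)\rfloor$ slots. The first $k$ blocks are pilots. After each of them, Bob raises an alarm if $Z_j\ge\lambda+\log(2k)$ and sends his padded bit. The last block is coded as in Proposition 1, with $\zeta=1/20$, and is not tested. The seed has $O(w_{k-1}\log T)=o(w_k)$ nats, so $L=\Omega(T^{e_k-\xi})$. Robustness follows from $\mathbb Ee^{Z_j}=1$.

Let $v_j$ be the visibility computed with $q_j$, so that $v_k\le v_j$ for all $j$. If $v_k>v_*$, the first pilot raises an alarm except with negligible probability, by (A1). Otherwise, Steps 2, 4 and 5 give reliability and secrecy.

For covertness, we use (A6). By (A7), the first term is $O(w_0/q_0)=O(T^{-2\xi})$. For $j\ge1$, there are two cases, in which $c$ is the constant of (A1).

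- If $cw_{j-1}v_{j-1}^2\ge\lambda$, then (A1) gives $\mathbb P(A_j=1)=o(T^{-2})$. Since $C_j\le w_jD$, the $j$th term is $o(1/T)$.
- Otherwise, $v_k\le v_{j-1}\le w_{j-1}^{-1/2}T^{o(1)}$. Lemmas 2–4 give $\eta(\mathcal E)\le w_{j-1}^{-1/2}T^{o(1)}$. By (A7) or (A8), $C_j\le w_j^2w_{j-1}^{-1/2}T^{-1+o(1)}=T^{-3\xi/2+o(1)}$.

Thus $C\le\mu$ for large $T$.

*Converse.* Let $t_1<\dots<t_k$ be the slots after which Bob speaks, and put $t_0\triangleq0$ and $t_{k+1}\triangleq T$. Let $V_j$ count the pulses in the first $t_{j+1}$ slots. We show by induction that, on the nominal line,

$$\mathbb P(V_j>T^{e_j+\xi})\to0.\tag{B1}$$

This is trivial for $j=-1$. Assume it for $j-1$. Let $\mathcal F$ replace its input by $\rho_0$, so that $J(\mathcal F)=\operatorname{tr}(\rho_0\Delta^2)>0$. Put

$$n\triangleq\lfloor T^{e_{j-1}+\xi}\rfloor,\qquad a\triangleq T^{-e_{j-1}/2-\xi},\qquad\mathcal F_T\triangleq(1-a)\,\mathrm{id}+a\mathcal F.$$

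Bob is silent between $t_j$ and $t_{j+1}$. Hence $V_j$ is determined by the run up to his message at $t_j$ and by Alice's randomness. Simulating only that part of the run shows that the event $\{V_{j-1}\le n,\ V_j>T^{e_j+\xi}\}$ has a probability of the form (A10), with $n$ systems of type $1$.

Now $\mathcal F_T(\rho_0)=\rho_0$ and $n\,\mathbb D(\mathcal F_T(\rho_1)\|\rho_1)=O(na^2)\to0$. By Pinsker's inequality, the probabilities of this event under $\mathrm{id}$ and under $\mathcal F_T$ differ by $o(1)$.

If (B1) failed, we would therefore have $\mathbb EV=\Omega(T^{e_j+\xi})$ under $\mathcal F_T$ along a subsequence. Lemma 4 gives $\eta(\mathcal F_T)\ge a$ for large $T$. Then (A9) gives $C=\Omega(aT^{2e_j+2\xi-1})=\Omega(T^\xi)$, a contradiction.

Finally, (B1) for $j=k$ and Lemma 1 with $\mathcal F_T=\mathrm{id}$ and $\zeta=1/2$ give $L<2D\lceil T^{e_k+\xi}\rceil$ for large $T$. ∎

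## Appendix C: Proof of Theorem 4

The definition of $H$ gives $\operatorname{tr}(\rho_0H)=0$, $\operatorname{tr}(\rho_1H)=1$ and $\operatorname{tr}(\rho_0H^2)=1/F$.

Suppose that $L\ge(1+\xi)D\sqrt{2\mu T/F}$ along a subsequence, and let $N\triangleq\lfloor(1-\zeta)(1+\xi)\sqrt{2\mu T/F}\rfloor$. Eve prepares the oscillator with position variance $\zeta T$ and momentum variance $1/(4\zeta T)$.

All her interactions commute with $\hat p$. The statistics of Alice and Bob are therefore unchanged if $\hat p$ is measured at the start. Given the outcome $\theta$, they face the collective attack $\mathcal N\circ\mathcal F_\theta$, where $\mathcal F_\theta(\rho)\triangleq e^{-i\theta H}\rho\,e^{i\theta H}$.

With probability tending to one, $|\theta|\le\lambda^{1/4}/\sqrt T$. In that range, $\|\mathcal F_\theta(\rho_x)-\rho_x\|^2_{\rho_x}=O(\sqrt\lambda/T)$. Lemma 1 applies to every sequence of such values of $\theta$, and hence uniformly. Under the pointer attack, we thus have $\mathbb EV\ge(1-o(1))N$.

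In the actual attack, Eve measures $\hat x$ at the end. Each interaction maps $\hat x$ to $\hat x+H$ in the Heisenberg picture. Her outcome therefore has mean $\sum_t\operatorname{tr}(H\rho_{\mathbb EX_t})=\mathbb EV$, whatever feedback the protocol uses.

When Alice is idle, the outcome is the initial Gaussian position plus $T$ independent outcomes of $H$ on $\rho_0$. Data processing and the Donsker–Varadhan inequality give, for $b>0$,

$$C\ge b\,\mathbb EV-\tfrac12b^2\zeta T-T\log\operatorname{tr}(\rho_0e^{bH}).$$

Take $b=N/(T(\zeta+1/F))$, which tends to zero. Since $\log\operatorname{tr}(\rho_0e^{bH})=b^2/(2F)+O(b^3)$,

$$C\ge(1-o(1))\frac{N^2}{2T(\zeta+1/F)}=(1-o(1))\frac{(1-\zeta)^2(1+\xi)^2}{1+\zeta F}\,\mu.$$

This exceeds $\mu$ for small $\zeta$, a contradiction. ∎

## Appendix D: Technical lemmas

In Lemmas 2–4, the constants in $O(\cdot)$ depend only on $\rho_0$ and $\rho_1$. It is essential that the first bound is linear; a square root would not give the exponent $2/3$.

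**Lemma 2.** *Every channel $\mathcal E$ satisfies $\|\mathcal E-\mathrm{id}\|_\diamond\le c\beta$, where $\beta\triangleq\sum_{x}\|\mathcal E(\rho_x)-\rho_x\|_1$.*

*Proof.* For $\nu\in(0,1)$, let $L_\nu$ solve $\nu L_\nu\rho_0+(1-\nu)\rho_0L_\nu=\rho_1$. Note that $L_\nu^\dagger=L_{1-\nu}$. We first show that only scalars commute with all the $L_\nu$.

Work in an eigenbasis of $\rho_0$, with eigenvalues $r_i$. Let $A_\theta$ retain the entries $(i,j)$ of $\rho_1\rho_0^{-1}$ for which $r_i/r_j=\theta$. Then

$$L_\nu=\sum_\theta\frac{A_\theta}{\nu+(1-\nu)\theta},\qquad[\log\rho_0,A_\theta]=(\log\theta)A_\theta.$$

The coefficients are linearly independent functions of $\nu$. The unital $*$-algebra $\mathcal A$ generated by the $L_\nu$ is therefore generated by the $A_\theta$. It contains $\rho_1\rho_0^{-1}$ and is invariant under $[\log\rho_0,\cdot\,]$.

Derivations of a finite-dimensional C\*-algebra are inner. Hence $\log\rho_0=G+G'$, with $G\in\mathcal A$ and $G'$ in the commutant of $\mathcal A$. The operator $G'$ commutes with $G$, hence with $\rho_0$, and it commutes with $\rho_1\rho_0^{-1}$. It is thus a scalar. It follows that $\rho_0,\rho_1\in\mathcal A$, so the commutant of $\mathcal A$ is trivial. By finite dimension, finitely many values of $\nu$ already have this property.

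Next, let $K_i$ be Kraus operators of $\mathcal E$, and write $L=L_\nu$. We expand a sum of squares modeled on Ozawa's disturbance operator [17]:

$$\sum_i\Big(\nu\|[L,K_i]\rho_0^{1/2}\|_2^2+(1-\nu)\|[L^\dagger,K_i]\rho_0^{1/2}\|_2^2\Big)=\operatorname{tr}\big(P(\mathcal E(\rho_0)+\rho_0)\big)-2\operatorname{Re}\operatorname{tr}\big(L^\dagger\mathcal E(\rho_1)\big),$$

where $P\triangleq\nu L^\dagger L+(1-\nu)LL^\dagger$. The right side vanishes for $\mathcal E=\mathrm{id}$, so it is $O(\beta)$.

Summing over the finitely many $\nu$ gives a positive semidefinite quadratic form in $K_i$ whose kernel is the scalars. Writing $K_i=a_iI+G_i$ with $G_i$ traceless, we obtain $\sum_i\|G_i\|_2^2=O(\beta)$. With $B\triangleq\sum_i\bar a_iG_i+\frac12(\sum_i|a_i|^2-1)I$, we have

$$\mathcal E(Y)=Y+BY+YB^\dagger+\sum_iG_iYG_i^\dagger.$$

Trace preservation gives $B+B^\dagger=O(\beta)$, so $\mathcal E=\mathrm{id}+[B,\cdot\,]+O(\beta)$. In particular, $[B,\rho_x]=O(\beta)$ for both $x$. The linear map $B\mapsto([B,\rho_0],[B,\rho_1])$ vanishes only on scalars. Hence $B$ is within $O(\beta)$ of a scalar, and the claim follows. ∎

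**Lemma 3.** *We have $0<\kappa<\infty$, and every channel $\mathcal E$ satisfies*

$$J(\mathcal E)\le\kappa\|\mathcal E(\rho_1)-\rho_1\|_{\rho_1}+c\|\mathcal E(\rho_0)-\rho_0\|_1.$$

*Proof.* Linearity and $J(\mathrm{id})=0$ give $J(\mathcal F)\le c\|\mathcal F-\mathrm{id}\|_\diamond$. By Lemma 2, the denominators in the definition of $\kappa$ are nonzero and $\kappa<\infty$. The channel that replaces its input by $\rho_0$ has $J=\operatorname{tr}(\rho_0\Delta^2)>0$, so $\kappa>0$.

Let $Y\triangleq\mathcal E(\rho_0)-\rho_0$. The inequality is immediate if $Y=0$. Otherwise, put $a\triangleq\|Y\|_1/\lambda_{\min}(\rho_0)$, and let $\mathcal R$ replace its input by the state $\rho_0-Y/a$. The channel $\mathcal F\triangleq(\mathcal E+a\mathcal R)/(1+a)$ fixes $\rho_0$. Therefore

$$J(\mathcal E)\le(1+a)J(\mathcal F)\le\kappa\|\mathcal E(\rho_1)-\rho_1-a\Delta-Y\|_{\rho_1},$$

and the triangle inequality concludes the proof. ∎

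**Lemma 4.** *If $\|\mathcal E-\mathrm{id}\|_\diamond\le u$ and $0<u\le1/4$, then*

$$\eta(\mathcal E)=2J(\mathcal E)\log\frac1u+O(u),\qquad\chi_{\rho_0^E}(\Delta^E)=O(\sqrt u).$$

*Proof.* Regard operators as vectors for the Hilbert–Schmidt inner product, and let $\psi\triangleq\rho_0^{1/2}$. The state $\Omega\triangleq\sum_i|K_i\psi\rangle\langle K_i\psi|$ satisfies $\|\Omega-|\psi\rangle\langle\psi|\|_1\le u$.

Diagonalize it as $\sum_ip_i|\phi_i\rangle\langle\phi_i|$, with $p_0$ the largest of its at most $d^2$ nonzero eigenvalues. Then $p_0\ge1-u$, and $\|\phi_0-\psi\|_2=O(u)$ for a suitable phase. We may choose the Kraus operators $K_i=\sqrt{p_i}\,\phi_i\rho_0^{-1/2}$.

Let $\mathsf M$ be right multiplication by $\rho_0^{-1/2}\Delta\rho_0^{-1/2}$. It is self-adjoint, and $\langle\psi,\mathsf M\psi\rangle=0$. Direct substitution gives

$$\rho_0^E=\operatorname{diag}(p_i),\qquad\Delta^E_{ij}=\sqrt{p_ip_j}\,\langle\phi_j,\mathsf M\phi_i\rangle,\qquad J(\mathcal E)=\sum_ip_i|\langle\psi,\mathsf M\phi_i\rangle|^2.$$

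Consequently,

$$|\Delta^E_{ij}|^2=O(p_ip_j),\qquad\Delta^E_{00}=O(u),\qquad\sum_{i\ge1}|\Delta^E_{i0}|^2=J(\mathcal E)+O(u^2).$$

The first two estimates bound $\chi_{\rho_0^E}(\Delta^E)=\sum_{i,j}|\Delta_{ij}^E|^2/\sqrt{p_ip_j}$ by $O(\sqrt u)$.

In $\eta(\mathcal E)$, the term $(0,0)$ is $O(u^2)$, and each term with $i,j\ge1$ is $O(\sqrt{p_ip_j})=O(u)$. The terms $(i,0)$ and $(0,i)$ have weight $(1+O(u))\log(1/p_i)$. Write $\log(1/p_i)=\log(1/u)+\log(u/p_i)$, and note that $0\le p_i\log(u/p_i)\le u$ for $i\ge1$. Since $J(\mathcal E)=O(u)$, these terms sum to $2J(\mathcal E)\log(1/u)+O(u)$. ∎

**Lemma 5.** *For every $\zeta>0$, there are $s_0>0$ and neighborhoods of $\rho_0$ and $\rho_1$ with the following property. If $0<|s|\le s_0$ and the states $\sigma,\tau$ both lie in the neighborhood of $\rho_x$, then*

$$\frac{1-\zeta}2\|\sigma-\tau\|_{\rho_x}^2\le\frac{Q_s(\sigma\|\tau)-1}s\le\frac{1+\zeta}2\|\sigma-\tau\|_{\rho_x}^2.$$

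*Proof.* The middle expression extends to a smooth function of $s$ and of the positive definite states $\sigma,\tau$. At $s=0$, it equals $\mathbb D(\sigma\|\tau)$. For every $s$, it vanishes at $\sigma=\tau$, together with its first derivative in $\sigma$. By (1), its Hessian in $\sigma$ at $(0,\rho_x,\rho_x)$ is the positive definite form $\|\cdot\|_{\rho_x}^2$. The claim follows from Taylor's theorem and the continuity of the Hessian. ∎
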